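# A Short Proof of Sharp Asymptotic Minimaxity in Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Zhou proved that least squares with a penalty of size $ck\log(n/k)$ on models of dimension $k$ attains the exact minimax risk over sparse strong and weak $l_p$ balls when $c=2$. It loses a factor $(c/2)^{1-p/2}$ when $c>2$, and it loses the rate when $c<2$. Their proof relies on the analysis of false discovery rate thresholding by Abramovich, Benjamini, Donoho and Johnstone. We give a short, self-contained proof of all three statements. Its main step is a single exponential moment, which bounds both the size of the selected model and the noise it contains. The proof also covers smaller radii than the original theorems.

**Keywords:** minimax estimation; model selection; penalized least squares; sparsity; thresholding.

**AMS Subject Classification:** Primary 62G08, Secondary 62C20, 62G20.

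# 1 Introduction

Suppose that we observe
$$y_i=\theta_i+z_i,\qquad i=1,\dots,n, \tag{1}$$
with independent standard normal errors $z_i$, and wish to estimate a sparse vector $\theta$ under squared error loss.

If the degree of sparsity is known, a fixed threshold is asymptotically minimax (Donoho and Johnstone (1994b), Johnstone (1994)). Abramovich, Benjamini, Donoho and Johnstone (2006), hereafter ABDJ, showed that a threshold chosen by false discovery rate (FDR) control attains the same risk without this knowledge. They conjectured that the penalty $2k\log(n/k)$ does so too. Wu and Zhou (2013) proved the conjecture for squared error loss, and determined what happens when 2 is replaced by another constant. Their proof compares the penalized estimator with an FDR estimator and then applies the main technical estimates of ABDJ.

We prove the theorems of Wu and Zhou directly, from two observations. First, by the triangle inequality, the estimation error is at most a deterministic oracle term plus twice the norm of the noise on the selected and oracle coordinates. Second, a model of size $k$ can be selected only if each of its $k$ observations exceeds a fixed level. These events are independent, so an exponential moment of the selected noise is bounded by a sum of products of one-dimensional integrals. Summing this series shows that the selected noise is negligible. The same series controls the model size, which gives the matching lower bound.

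Section 2 defines the estimators and Section 3 states the results. Section 4 gives an extension and discusses earlier work. All proofs are in Section 5.

# 2 Penalized Estimation Procedures

We write $\|x\|$ for the Euclidean norm and $\|x\|_0$ for the number of nonzero coordinates. The vector $x_B$ agrees with $x$ on the index set $B$ and vanishes elsewhere. Dependence on $n$ is usually suppressed.

The estimator is
$$\hat\theta\in\arg\min_{\mu\in\mathbb R^n}\left\{\|y-\mu\|^2+\mathrm{Pen}(\|\mu\|_0)\right\}. \tag{2}$$
With $m=\lfloor n/\log n\rfloor$, the penalty is
$$\mathrm{Pen}(k)=\sum_{j=1}^k u_j^2\quad(0\le k\le m),\qquad \mathrm{Pen}(k)=\infty\quad(k>m). \tag{3}$$
The numbers $u_k\ge0$ need not be monotone. We assume that, for a constant $c$,
$$\max_{1\le k\le m}\left|\frac{u_k^2}{\log(n/k)}-c\right|\to0 . \tag{4}$$
When $c=2$ we also assume, as Wu and Zhou do, that for some fixed $0<\varepsilon<1$ and all large $n$,
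$$u_k^2\ge 2\log\frac nk-(1-\varepsilon)\log\log\frac nk,\qquad 1\le k\le m. \tag{5}$$
When $c>2$, condition (5) follows from (4).

The basic example is $\mathrm{Pen}(k)=ck\log(n/k)$ with $c\ge2$. Its increments lie between $c\log(n/k)-c$ and $c\log(n/k)$. Since $n/k\ge\log n$, they satisfy (4) and (5).

Two consequences of the definitions will be used repeatedly. From (4) and $k!\ge(k/e)^k$,
$$\mathrm{Pen}(k)\le(c+o(1))\,k\log\frac{en}{k}\quad\text{uniformly in }1\le k\le m. \tag{6}$$
Next, let $S$ be the support of $\hat\theta$ and let $\hat k=|S|\le m$. Then
$$\hat\theta=y_S,\qquad\text{and}\qquad |y_i|\ge u_{\hat k}\ \text{ for every } i\in S. \tag{7}$$
Indeed, $y_S$ is the unique best fit supported on $S$. Deleting $i$ from $S$ changes the criterion by $y_i^2-u_{\hat k}^2$, which cannot be negative.

# 3 Theoretical Properties

The parameter space $\Theta$ is one of the balls
$$
\begin{aligned}
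l_p[\eta]&=\Big\{\theta:\sum_{i=1}^n|\theta_i|^p\le n\eta\Big\}, && 0\le p<2,\\
m_p[\eta]&=\Big\{\theta:|\theta|_{[k]}\le(n\eta/k)^{1/p},\ k=1,\dots,n\Big\}, && 0<p<2 .
\end{aligned}\tag{8}
$$
Here $p$ is fixed, $0^0=0$, and $|\theta|_{[1]}\ge\dots\ge|\theta|_{[n]}$ are the ordered magnitudes. The radius $\eta=\eta_n$ satisfies
$$\frac{n\eta}{(\log n)^{p/2}}\to\infty,\qquad \eta=O(n^{-\delta})\ \text{ for some }\delta>0. \tag{9}$$
This includes the range of Wu and Zhou, who impose the same upper bound and require $n\eta\ge b_1\log^\gamma n$ with $b_1>0$ and $\gamma>4.5$.

Define
$$\rho(t)=a\,n\eta\,t^{2-p},\qquad a=\begin{cases}1&\text{for } l_p[\eta],\\[2pt] 2/(2-p)&\text{for } m_p[\eta].\end{cases} \tag{10}$$
The minimax risk $R_n(\Theta)=\inf_{\tilde\theta}\sup_{\theta\in\Theta}\mathbb E\|\tilde\theta-\theta\|^2$ satisfies
$$R_n(\Theta)\sim\rho(\tau),\qquad \tau=\sqrt{2\log(1/\eta)} . \tag{11}$$
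This formula is due to Donoho, Johnstone, Hoch and Stern (1992), Donoho and Johnstone (1994b) and Johnstone (1994). We derive it again in Section 5.

The following are Theorems 1–3 and Corollary 1 of Wu and Zhou, in the range (9).

**Theorem 1.** *Assume (9), and let the penalty (3) satisfy (4) with $c>2$. Then*
$$\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2\sim\left(\frac c2\right)^{1-p/2}R_n(\Theta).$$

**Theorem 2.** *Assume (9), and let the penalty (3) satisfy (4) with $c=2$, and (5). Then*
$$\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2\sim R_n(\Theta).$$

The example in Section 2 gives the next statement. For $c=2$ it is the squared error case of Conjecture 1.2 of ABDJ.

**Corollary 1.** *Assume (9) and $c\ge2$. Let $\mathrm{Pen}(k)=ck\log(n/k)$ for $k\le m$, and $\mathrm{Pen}(k)=\infty$ otherwise. Then the maximum risk of $\hat\theta$ over $\Theta$ is asymptotic to $(c/2)^{1-p/2}R_n(\Theta)$.*

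**Theorem 3.** *Let the penalty (3) satisfy (4) with $c<2$. Then*
$$\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2\ge(2-c-o(1))\,\frac{n}{\log n}\log\log n .$$

Under (9) we have $R_n(\Theta)=O(n^{1-\delta}\log n)$. So for $c<2$ the ratio of the maximum risk to the minimax risk tends to infinity.

**Remark 1.** For a known noise level $\sigma_n$, apply the results to $y/\sigma_n$. The balls are then scaled by $\sigma_n$, and the penalties and risks by $\sigma_n^2$.

# 4 Discussion

## 4.1 Searching over all model sizes

Wu and Zhou also show, in their Proposition 1, that adding a large enough multiple of $k$ to the penalty removes the need for the restriction $k\le m$. Our proof gives this with one further estimate (Section 5.4.6).

**Proposition 1.** *Assume (9). Let $\mathrm{Pen}(0)=0$ and $\mathrm{Pen}(k)=ck\log(e^dn/k)$ for $1\le k\le n$, where $c\ge2$ and $d\ge1+5.37/c$. Then the conclusion of Corollary 1 holds.*

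## 4.2 Relations to earlier work

The only earlier proof of Theorems 1–3 known to us is that of Wu and Zhou. It differs from ours in each of its three parts.

- Their upper bound controls $\mathbb E\langle z,\hat\theta-\theta\rangle$ through an auxiliary FDR estimator. It imports four properties of that estimator from ABDJ, including the negligibility of its error term and a large deviation bound for its model size. Lemmas 2–4 below replace both the comparison and the imported results.
- Their lower bound for $c>2$ needs a separate analysis of order statistics (their Lemmas 1, 6 and 7). Here it follows from Lemma 4 by Markov's inequality.
- For $c<2$ they locate $\hat k$ and apply a limit theorem for sums of extreme values. Here one comparison with a model of size $m$ is enough.

Birgé and Massart (2001) obtain optimal rates for larger penalties, and Birgé and Massart (2007) show that penalties which are too small fail. Jiang and Zhang (2013) prove sharp adaptive minimaxity in a range wider than (9) for smooth threshold rules, a class that excludes hard thresholding. Su and Candès (2016) prove it for SLOPE over $l_0$ balls. These last two results concern continuous estimators and do not cover (2).

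Several of our ingredients are known.

- The truncated norm and extremal vectors of Lemma 1 come from the minimax theory of Donoho and Johnstone (1994b) and Johnstone (1994). Lemma 5 uses the independent blocks prior presented in Johnstone's monograph.
- Lemma 2 is a form of the usual comparison with an oracle model, as in Birgé and Massart (2001) and ABDJ.
- Lemma 3 is analogous to the risk bound for soft thresholding in Donoho and Johnstone (1994a).
- Property (7) is of the type called self-consistency by Blanchard and Roquain (2008). Expected numbers of exceedances are central in ABDJ.
- Summing exponential moments over subsets and applying Jensen's inequality is a standard way to bound the largest noise coordinates; see, for example, Belitser and Nurushev (2015).

The last device, as usually applied, bounds the selected noise only by a multiple of the minimax risk. The step that we have not seen elsewhere is to keep the constraint (7) inside the exponential moment, with an exponent $L/\log n$ for arbitrarily large $L$. This makes the selected noise of smaller order than the minimax risk.

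# 5 Proofs

Throughout, $n$ is large, $Z$ is standard normal with density $\varphi$, and all $o(\cdot)$ and $O(\cdot)$ terms are uniform in $\theta\in\Theta$ and $1\le k\le m$. Except in the proof of Theorem 3, we assume $c\ge2$, (4), (5) and (9). Put
$$\lambda=\sqrt{c\log(1/\eta)},\qquad \kappa=\rho(\lambda)/\lambda^2=a\,n\eta\,\lambda^{-p}. \tag{12}$$
These are the effective threshold and the effective model size. By (9),
$$\lambda^2\asymp\log n,\qquad \kappa\to\infty,\qquad \kappa\lambda\le m,\qquad c\log\frac n\kappa\sim c\log\frac n{\kappa\lambda}\sim\lambda^2 . \tag{13}$$

Theorem 3 and Lemma 5 use the following elementary fact.

**(G)** Fix $0<\beta<1$. Among $b$ independent standard normal variables, the number exceeding $\beta\sqrt{2\log b}$ is binomial with mean $b^{1-\beta^2+o(1)}$. It therefore tends to infinity in probability as $b\to\infty$.

## 5.1 Technical lemmas

Lemma 1 describes the parameter spaces.

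**Lemma 1.** *(i) For all $\theta\in\Theta$ and $t>0$, we have $\sum_i\min(\theta_i^2,t^2)\le\rho(t)$.*

*(ii) If $h\asymp\sqrt{\log n}$, there is a $\theta\in\Theta\cap[0,h]^n$ with $\|\theta\|_0\le n\eta$ and $\|\theta\|^2\sim\rho(h)$.*

Lemma 2 is deterministic. It reduces the upper bound to a bound on the selected noise.

**Lemma 2.** *For every index set $A$ with $|A|\le m$,*
$$\|\hat\theta-\theta\|\le\sqrt{\|\theta_{A^c}\|^2+\mathrm{Pen}(|A|)}+2\|z_{S\cup A}\| .$$

Lemma 3 is a one-dimensional bound used to prove Lemma 4, which is the main step.

**Lemma 3.** *For all $\mu\in\mathbb R$ and $t>0$,*
$$\mathbb P(|\mu+Z|\ge t)\le\mathbb P(|Z|\ge t)+4\min(\mu^2/t^2,1).$$

**Lemma 4.** *Uniformly over $\theta\in\Theta$, we have $\mathbb E\hat k=O(\kappa)$ and $\mathbb E\|z_S\|^2=o(\kappa\lambda^2)$.*

Lemma 5 is the classical minimax lower bound. We include a proof so that no result has to be quoted.

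**Lemma 5.** $R_n(\Theta)\ge(1-o(1))\rho(\tau)$.

## 5.2 Outline of the proofs of Theorems 1–3

Sections 5.3.1 and 5.3.2 prove the two halves of
$$\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2\sim\rho(\lambda)=\left(\frac c2\right)^{1-p/2}\rho(\tau),\qquad c\ge2. \tag{14}$$
Taking $u_k^2=2\log(n/k)$ in (14) and using Lemma 5 gives (11). Theorems 1 and 2 then follow from (11) and (14). Theorem 3 is proved in Section 5.3.3 and needs none of the lemmas.

## 5.3 Proofs of theorems

### 5.3.1 Lower bound in (14)

Let $t=\min_{1\le k\le\kappa\lambda}u_k$. By (4) and (13), $t\sim\lambda$. Take $\theta$ from Lemma 1(ii) with $h=t-\sqrt t$.

If $i\in S$ and $\hat k\le\kappa\lambda$, then $|y_i|\ge t$ by (7), so $|z_i|\ge\sqrt t$. Markov's inequality and Lemma 4 give, uniformly in $i$,
$$\mathbb P(i\in S)\le\frac{\mathbb E\hat k}{\kappa\lambda}+\frac1t=o(1).$$
Therefore
$$\mathbb E\|\hat\theta-\theta\|^2\ge\sum_i\theta_i^2\,\mathbb P(i\notin S)\sim\rho(h)\sim\rho(\lambda).\qquad\square$$

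### 5.3.2 Upper bound in (14)

Let $\theta\in\Theta$, $A=\{i:|\theta_i|>\lambda\}$ and $j=|A|$. By Lemma 1(i),
$$\|\theta_{A^c}\|^2+j\lambda^2\le\rho(\lambda)=\kappa\lambda^2 .$$
In particular $j\le\kappa\le m$. Since $j\log(e\kappa/j)\le\kappa$ (with the value $0$ at $j=0$), (6) and (13) give
$$\mathrm{Pen}(j)\le(c+o(1))\Big(j\log\frac n\kappa+\kappa\Big)\le j\lambda^2+o(\kappa\lambda^2).$$
Thus $\|\theta_{A^c}\|^2+\mathrm{Pen}(j)\le(1+o(1))\rho(\lambda)$. By Lemma 4,
$$\mathbb E\|z_{S\cup A}\|^2\le\mathbb E\|z_S\|^2+j=o(\rho(\lambda)).$$
Lemma 2 and Minkowski's inequality now give $\mathbb E\|\hat\theta-\theta\|^2\le(1+o(1))\rho(\lambda)$. $\square$

### 5.3.3 Proof of Theorem 3

Take $\theta=0$, so that $y=z$. Form $m$ disjoint blocks of $b=\lfloor\log n\rfloor$ indices, and let $A$ consist of the index of the largest $|z_i|$ in each block. By (G), with $\beta$ arbitrarily close to 1, we have $\mathbb E\|z_A\|^2\ge(2-o(1))\,m\log b$.

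Comparing $\hat\theta=z_S$ with $z_A$ in (2) gives $\|\hat\theta\|^2\ge\|z_A\|^2-\mathrm{Pen}(m)$. Taking expectations and using (6),
$$\mathbb E\|\hat\theta\|^2\ge(2-c-o(1))\,m\log\log n.\qquad\square$$

## 5.4 Proofs of lemmas

### 5.4.1 Proof of Lemma 1

For $l_p[\eta]$, part (i) follows from $\min(x^2,t^2)\le|x|^pt^{2-p}$. For part (ii), set $\lfloor n\eta h^{-p}\rfloor$ coordinates equal to $h$ and the rest equal to zero, noting that $n\eta h^{-p}\to\infty$.

For $m_p[\eta]$, let $f_t(x)=\min\{t^2,(n\eta/x)^{2/p}\}$, a nonincreasing function of $x>0$. Then
$$\sum_i\min(\theta_i^2,t^2)\le\sum_{k=1}^n f_t(k)\le\int_0^\infty f_t=\rho(t).$$
For part (ii), set $\theta_i=\sqrt{f_h(i)}$ for $i\le n\eta$ and $\theta_i=0$ otherwise. Then
$$\rho(h)\ge\|\theta\|^2\ge\int_1^{n\eta}f_h\ge\rho(h)-h^2-\frac{p}{2-p}\,n\eta\sim\rho(h).\qquad\square$$

### 5.4.2 Proof of Lemma 2

By (2), $\|y-\hat\theta\|^2\le\|y-\theta_A\|^2+\mathrm{Pen}(|A|)$. Both $\hat\theta$ and $\theta_A$ vanish outside $S\cup A$, so the coordinates of $y$ outside this set contribute equally to the two sides. We may therefore replace $y$ by $\theta+\xi$, where $\xi=z_{S\cup A}$. Two applications of the triangle inequality give
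$$\|\hat\theta-\theta\|-\|\xi\|\le\|\theta+\xi-\hat\theta\|\le\sqrt{\|\theta_{A^c}+\xi\|^2+\mathrm{Pen}(|A|)}\le\sqrt{\|\theta_{A^c}\|^2+\mathrm{Pen}(|A|)}+\|\xi\|.\qquad\square$$

### 5.4.3 Proof of Lemma 3

If $|\mu|>t/2$, the right side is at least 1. The function $g(\mu)=\mathbb P(|\mu+Z|\ge t)$ is even, so $g'(0)=0$. Since $x^3\varphi(x)\le3^{3/2}\varphi(\sqrt3)<1/2$, for $|\mu|\le t/2$ we have
$$g''(\mu)=(t-\mu)\varphi(t-\mu)+(t+\mu)\varphi(t+\mu)\le4/t^2 .$$
On this interval Taylor's theorem gives $g(\mu)\le g(0)+2\mu^2/t^2$. $\square$

### 5.4.4 Proof of Lemma 4

Fix $L>0$ and let $s=L/\log n$. Define
$$w_{ik}=\mathbb E\big[e^{1+sz_i^2}\,\mathbf 1\{|y_i|\ge u_k\}\big],\qquad W_k=\sum_{i=1}^n w_{ik}.$$
By (7), if $S$ equals a given set $B$ of size $k$, then $|y_i|\ge u_k$ for all $i\in B$. Summing over $B$ and using independence,
$$\mathbb E\exp\big(\hat k+s\|z_S\|^2\big)\le1+\sum_{k=1}^m\sum_{|B|=k}\prod_{i\in B}w_{ik}\le1+\sum_{k=1}^m\frac{W_k^k}{k!}. \tag{15}$$

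To bound $W_k$, let $v=(1-2s)^{-1/2}$, which tends to 1. The function $e^{sx^2}\varphi(x)$ is $v$ times the density of $vZ$. Hence
$$w_{ik}=ev\,\mathbb P(|\theta_i+vZ|\ge u_k)\le3\,\mathbb P(|\theta_i/v+Z|\ge u_k/v).$$
Apply Lemma 3, the tail bound $\mathbb P(|Z|\ge x)\le e^{-x^2/2}/x$, and Lemma 1(i). This gives
$$W_k\le3v\,e^{su_k^2}\,\frac{n\,e^{-u_k^2/2}}{u_k}+12\,a\,n\eta\,u_k^{-p}. \tag{16}$$
By (4), $1\le(c/2)\log(n/k)\le u_k^2\le2c\log n$.

The first term of (16) is $o(k)$, because $e^{su_k^2}\le e^{2cL}$ and, by (5),
$$\frac{n\,e^{-u_k^2/2}}{u_k}\le k\Big(\log\frac nk\Big)^{-\varepsilon/2}\le k\,(\log\log n)^{-\varepsilon/2}.$$

For the second term, if $k\le n\sqrt\eta$ then $u_k\ge\lambda/2$, and the term is at most $48\kappa$. If $k>n\sqrt\eta$, it is at most $12a\sqrt\eta\,k=o(k)$.

Thus $W_k\le48\kappa+o(k)\le\max(100\kappa,\,k/6)$ for all $n$ beyond a bound that depends on $L$ but not on $k$ or $\theta$. Since $k!\ge(k/e)^k$, the right side of (15) is at most
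$$\sum_{k\ge0}\frac{(100\kappa)^k}{k!}+\sum_{k\ge1}\Big(\frac e6\Big)^k\le e^{100\kappa}+1 .$$
By Jensen's inequality,
$$\mathbb E\hat k+\frac{L}{\log n}\,\mathbb E\|z_S\|^2\le100\kappa+1 .$$
Both claims follow, since $L$ is arbitrary, $\kappa\to\infty$ and $\lambda^2\asymp\log n$. $\square$

### 5.4.5 Proof of Lemma 5

Fix $0<\alpha<\beta<1$. Let $b=\lfloor1/\eta\rfloor$ and $h=\alpha\sqrt{2\log b}\sim\alpha\tau$. The vector in Lemma 1(ii) has at most $n\eta\le n/b$ nonzero entries. Give each entry its own block of $b$ indices, and place it at a uniformly random position in that block, independently across blocks. All other coordinates are zero. This defines a prior on $\Theta$, because $\Theta$ is invariant under permutations.

Consider a block with entry $\mu\in(0,h]$ at position $I$. The posterior mean at position $j$ is $\mu\pi_j$, where $\pi_j=e^{\mu y_j}/\sum_l e^{\mu y_l}$ and the sum is over the block. The Bayes risk in the block is therefore at least $\mu^2\,\mathbb E(1-\pi_I)^2$.

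With probability tending to one, $y_I\le h+z_I<\beta\sqrt{2\log b}$. On this event $\pi_I\le1/(1+N)$, where $N$ counts the other observations in the block that exceed $\beta\sqrt{2\log b}$. By (G), $N\to\infty$ in probability. Hence $\mathbb E(1-\pi_I)^2\to1$, uniformly in $\mu\in(0,h]$.

Summing over the blocks gives $R_n(\Theta)\ge(1-o(1))\rho(h)\sim\alpha^{2-p}\rho(\tau)$. Now let $\alpha\uparrow1$. $\square$

### 5.4.6 Proof of Proposition 1

The increments of this penalty satisfy
$$2\log(n/k)+5.37\le u_k^2\le c\log(n/k)+cd,\qquad 1\le k\le n,$$
and they satisfy (4) and (5) for $k\le m$. Property (7) and Lemma 2 still hold. The only change in the proof of (14) is that the sums in (15) run up to $n$. It is thus enough to show that $W_k\le k/6$ for $m<k\le n$.

For such $k$ we have $u_k^2=O(\log\log n)$, so $e^{su_k^2}\to1$ uniformly. Also $n\eta=o(k)$. Then (16) gives
$$W_k\le\Big(\frac{3e^{-5.37/2}}{\sqrt{5.37}}+o(1)\Big)k\le\frac k6,$$
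since the constant in parentheses is less than $0.09$. $\square$
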